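\documentclass[12pt,reqno]{amsart}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\ol}{\overline}
\newcommand{\n}{\nabla}
\newcommand{\OO}{\mathcal{O}}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\crit}{crit}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title[The optimal rate with unbounded damping]
{The optimal convergence rate of a second order dynamical system with unbounded damping}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
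We determine how fast the trajectories of $\ddot x+a(t)\dot x+\nabla g(x)=0$ can be driven to a local minimizer of a smooth nonconvex function by the choice of the damping $a\ge 0$ alone, when the Hessian at the minimizer is only known to have its spectrum in $[\mu,L]$. Over all locally integrable dampings, the best exponential rate is
\[
\rho^*=\frac{\sqrt L+\sqrt\mu}{\pi}\,\log\cot\Big(\frac{\pi}{4}\cdot\frac{\sqrt L-\sqrt\mu}{\sqrt L+\sqrt\mu}\Big),
\]
which is larger than the rate $\sqrt\mu$ of critical damping. Every optimal damping is unbounded: the constraint $a\le A$ lowers the best rate by a quantity of exact order $1/A$. We give an explicit smooth optimal damping, under which all bounded trajectories converge to critical points if $g$ has the \L{}ojasiewicz property. We also obtain finite length of the bounded trajectories for Kurdyka-\L{}ojasiewicz functions and any damping bounded away from zero.
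\end{abstract}

\maketitle

\section{Introduction}

Let $g:\R^n\to\R$ be a differentiable function, not necessarily convex, whose gradient is $L_g$-Lipschitz continuous. With the problem
\begin{equation}\label{P}\tag{P}
\inf_{x\in\R^n}g(x)
\end{equation}
we associate the dynamical system
\begin{equation}\label{DS}\tag{DS}
\left\{\begin{array}{l}
\ddot x(t)+a(t)\dot x(t)+\n g(x(t))=0,\\[1mm]
x(0)=x_0,\quad \dot x(0)=v_0.
\end{array}\right.
\end{equation}
By a \emph{damping} we mean any locally integrable function $a:[0,+\infty)\to[0,+\infty)$.

Our starting point is the paper \cite{L} of L\'aszl\'o on the system
\begin{equation}\label{Ls}\tag{L}
\frac{\lambda}{t^2}\ddot x(t)+\frac{\gamma}{t}\dot x(t)+\n g(x(t))=0,\qquad t\ge t_0>0,
\end{equation}
where $\lambda,\gamma>0$. L\'aszl\'o proves convergence under a Kurdyka-\L{}ojasiewicz assumption, obtains the rate $\OO(e^{-Bt^2})$ with some $B>0$ for strongly convex $g$, and ascribes this rate to the unbounded damping $\gamma t/\lambda$ which appears when the coefficient of $\ddot x$ is normalized. But the coefficient of $\n g$ then becomes unbounded too. The two effects are separated by the change of time $s=(t^2-t_0^2)/(2\sqrt\lambda)$, which turns \eqref{Ls} into \eqref{DS} with
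\begin{equation}\label{resc}
a(s)=\frac{\gamma}{\sqrt\lambda}+\frac{\sqrt\lambda}{t^2}.
\end{equation}
This damping tends to a constant. A similar rescaling has the same effect on the model systems of the sequel \cite{KL} by Karapetyants and L\'aszl\'o. One is therefore led to ask: \emph{once the time scale is fixed, does an unbounded damping achieve anything that bounded ones do not, and what is the most it can achieve?} In terms of \eqref{Ls}, what is the best constant $B$ if $\gamma$ may be an arbitrary nonnegative function of time?

We answer this for the minimizers at which the spectrum of the Hessian lies in a given interval $[\mu,L]$, $0<\mu<L$. Let $\rho(a)$ be the exponential rate that the damping $a$ guarantees near all such minimizers (Definition \ref{rate}). Our main result, Theorem \ref{main}, states that
\begin{equation}\label{rho}
\max_{a}\rho(a)=\rho^*:=\frac{\sqrt L+\sqrt\mu}{\pi}\,\log\cot\left(\frac{\pi}{4}\cdot\frac{\sqrt L-\sqrt\mu}{\sqrt L+\sqrt\mu}\right),
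\end{equation}
and that, with some $c_1,c_2>0$ and for all large $A$,
\begin{equation}\label{gap}
\rho^*-\frac{c_1}{A}\le\sup_{a\le A}\rho(a)\le\rho^*-\frac{c_2}{A}.
\end{equation}
So the damping alone never guarantees a superlinear rate on this class, and yet only unbounded dampings are optimal. One of them is
\begin{equation}\label{astar}
a^*(t)=\frac{2\rho^*\ell(t)}{\ell^2(t)\cos^2(\Omega t)+\sin^2(\Omega t)},\qquad
\ell(t)=\log(e+t),\quad \Omega=\sqrt\mu+\sqrt L .
\end{equation}
In high dimension the rate $\rho^*$ cannot be improved even by a damping that depends on $g$ and on the state, up to a time proportional to the dimension (Theorem \ref{feedback}). For \eqref{Ls}, the supremum of the attainable constants $B$ is $\rho^*/(2\sqrt\lambda)$ (Theorem \ref{strconv}).

For comparison, the best constant damping is Polyak's $a=2\sqrt\mu$, with $\rho(a)=\sqrt\mu$; see \cite{Pol}, and \cite{PT} for the exact rates of constant dampings on the whole class of strongly convex functions. The ratio $\rho^*/\sqrt\mu$ is always greater than $1$. It tends to $+\infty$ as $L/\mu\to1$, is about $1.26$ for $L=4\mu$, and tends to $1$ as $L/\mu\to+\infty$. These statements concern continuous time, not the cost of a discretization.

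The closest earlier work is that of Ghisi, Gobbino and Haraux \cite{GGH} on the linear equation
\begin{equation}\label{GGHs}\tag{GGH}
\ddot x(t)+a(t)\dot x(t)+Qx(t)=0.
\end{equation}
They found that pulsating dampings outperform constant ones. If the spectrum of $Q>0$ is finite and \emph{known exactly}, their pulses produce any prescribed decay. They leave open the case of a continuous spectrum and the optimal rates under restrictions on the damping. Pulses also occur, as velocity resets, in Hamiltonian descent \cite{W} and in Hamiltonian Monte Carlo. In particular, Gouraud, Le Bris, Majka and Monmarch\'e \cite{GLMM}, see also Jiang \cite{J}, tuned the two parameters of a periodic partial refreshment of the velocity for Gaussian targets. The period and the strength of the pulses to which $a^*$ converges are theirs, and so the number $\rho^*$ is already present there as the rate of that scheme. What is new here is that no damping whatsoever does better, together with \eqref{gap} and the treatment of nonconvex objectives.

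The proof of optimality combines two classical ideas. By the probabilistic solution of the telegraph equation, due to Kac \cite{Kac} and extended by Kaplan \cite{Kap} to variable damping, the position of a damped oscillator is a characteristic function of its frequency. It thus has the ridge property \cite{Luk}: on each horizontal line in $\CC$, its modulus is largest on the imaginary axis. We show that this property can take the place of periodicity in the Bernstein-Walsh estimate for trigonometric polynomials. A related extremal problem, on the zeros of positive definite bandlimited functions, was solved by Logan \cite{Log}.

To use $a^*$ for \eqref{P} we also need a convergence theorem. Those of \cite{BBJ,KL,L} are made for constant or regularly behaved coefficients, and that of \cite{HJ} for slowly vanishing ones, while $a^*$ oscillates between values of order $1/\log t$ and $\log t$. We give a Lyapunov function that involves neither a derivative of $a$ nor an upper bound for it.

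Section 2 fixes the notation and lists the results that we quote. Section 3 deals with existence and uniqueness and with the ridge property. In Section 4 we prove that the trajectories converge, and in Section 5 we obtain their rates. Section 6 shows that $\rho^*$ is optimal and returns to \eqref{Ls} for strongly convex objectives.

\section{Preliminaries}

We fix $0<\mu<L$ and put
\[
I=[\sqrt\mu,\sqrt L],\qquad \Omega=\sqrt\mu+\sqrt L,\qquad h=\frac{\pi}{\Omega},\qquad b=\rho^*h .
\]
Then $h\sqrt\mu\in(0,\pi/2)$, and \eqref{rho} says that $\cosh b=1/\cos(h\sqrt\mu)$. Since $h\sqrt L=\pi-h\sqrt\mu$, we have
\begin{equation}\label{bands}
\{z\in\CC:\ \cosh b\,\cos(hz)\in[-1,1]\}=I+\Omega\mathbb Z,\qquad I-\Omega=-I .
\end{equation}
Norms are Euclidean unless stated otherwise, and $\crit(g)$ is the set of zeros of $\n g$. The letters $c,C$ denote positive constants that may change from line to line.

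\begin{definition}\label{rate}
A point $\ol x\in\crit(g)$ is a \emph{$(\mu,L)$-minimizer} if $\n g$ is differentiable at $\ol x$ and the eigenvalues of $\n^2g(\ol x)$ lie in $[\mu,L]$. The \emph{guaranteed rate} $\rho(a)$ of a damping $a$ is the supremum of the numbers $\rho\ge0$ with the following property: for all $n$ and $g$ and every $(\mu,L)$-minimizer $\ol x$ of $g$, the trajectories of \eqref{DS} with $(x_0,v_0)$ in some neighborhood of $(\ol x,0)$ satisfy $\|x(t)-\ol x\|=\OO(e^{-\rho t})$ as $t\to+\infty$.
\end{definition}

No uniformity is required of the implied constants.

\begin{definition}
A $C^1$ function $f:\R^m\to\R$ has the \emph{Kurdyka-\L{}ojasiewicz (KL) property} at $\ol x$ if there are $\eta>0$ and a continuous concave function $\varphi:[0,\eta)\to[0,+\infty)$, of class $C^1$ on $(0,\eta)$, with $\varphi(0)=0$ and $\varphi'>0$, such that
\begin{equation}\label{KLi}
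\varphi'(f(x)-f(\ol x))\,\|\n f(x)\|\ge1
\end{equation}
for all $x$ near $\ol x$ with $0<f(x)-f(\ol x)<\eta$. If one can take $\varphi(s)=Cs^{1-\theta}$ with $\theta\in[\frac12,1)$, we speak of the \emph{\L{}ojasiewicz property} with exponent $\theta$. When no point is named, the property is required at every point.
\end{definition}

Real analytic and semialgebraic $C^1$ functions have the \L{}ojasiewicz property, and strongly convex ones have it with $\theta=\frac12$, see \cite{BST} and its references. An exponent can always be replaced by a larger one.

\begin{lemma}[{\cite[Lemma 6]{BST}}]\label{unif}
Let $f$ be constant on a nonempty compact set $K$ and have the KL property at each point of $K$. Then there are $\varepsilon,\eta>0$ and a single function $\varphi$ as above such that \eqref{KLi} holds whenever $\ol x\in K$, $\dist(x,K)<\varepsilon$ and $0<f(x)-f(\ol x)<\eta$.
\end{lemma}

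In the \L{}ojasiewicz case $\varphi$ can again be taken of the form $Cs^{1-\theta}$: cover $K$ by finitely many neighborhoods and use the largest exponent.

We shall need the regularization
\[
H:\R^n\times\R\to\R,\qquad H(x,r)=g(x)+r^2 .
\]
It inherits the KL property by a known argument (compare \cite{BBJ,LP}), which we include.

\begin{lemma}\label{HKL}
If $g$ has the KL property at $\ol x$, then $H$ has it at $(\ol x,\ol r)$ for every $\ol r\in\R$. The same is true of the \L{}ojasiewicz property with exponent $\theta\in[\frac12,1)$.
\end{lemma}

\begin{proof}
If $\ol r\ne0$ the point is not critical and the claim is trivial. Let $\ol r=0$, let $x$ be near $\ol x$ and let $s=H(x,r)-g(\ol x)\in(0,\eta)$. If $r^2\ge s/2$, then $\|\n H(x,r)\|\ge\sqrt{2s}$. Otherwise $s/2<g(x)-g(\ol x)\le s$, so $\varphi'(s/2)\|\n g(x)\|\ge1$ by concavity. Hence \eqref{KLi} holds for $H$ with the function $2\varphi(s/2)+\sqrt{2s}$. If $\varphi(s)=Cs^{1-\theta}$, the derivative of this function is $\OO(s^{-\theta})$ as $s\to0$.
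\end{proof}

Besides the maximum principle, we use three facts about subharmonic functions, for which we refer to \cite[Chapters 3 and 4]{R}. By $w^*$ we denote the least upper semicontinuous majorant of $w$.

\begin{lemma}\label{pot}\leavevmode
\begin{itemize}
\item[(i)] (Brelot-Cartan.) Let $u_k$ be subharmonic on $\CC$ and locally uniformly bounded above, and let $w=\limsup_k u_k$. Then $w^*$ is subharmonic, and $w^*=w$ outside a polar set, hence at almost every point of $\R$.
\item[(ii)] A nonpositive function which is subharmonic in an open half-plane and upper semicontinuous on its closure is at most the Poisson integral of its boundary values.
\item[(iii)] (Segments are not thin.) If $u$ is subharmonic on $\CC$ and $u\le m$ on a nonempty open segment, then $u\le m$ at its endpoints.
\end{itemize}
\end{lemma}

\section{Existence and uniqueness}

\begin{definition}
A \emph{trajectory} of \eqref{DS} is a $C^1$ function $x:[0,+\infty)\to\R^n$, with $\dot x$ locally absolutely continuous, which satisfies the initial conditions and, almost everywhere, the equation.
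\end{definition}

\begin{theorem}\label{exist}
For every damping $a$ and all $x_0,v_0\in\R^n$ the system \eqref{DS} has exactly one trajectory. Its energy $g(x)+\frac12\|\dot x\|^2$ is nonincreasing. In particular, $x$ is bounded if $g$ is coercive.
\end{theorem}

\begin{proof}
The field $(x,v)\mapsto(v,-a(t)v-\n g(x))$ is locally integrable in $t$ and has the locally integrable Lipschitz constant $1+L_g+a(t)$. So the Cauchy-Lipschitz theorem in Carath\'eodory's form applies. The derivative of the energy is $-a\|\dot x\|^2$.
\end{proof}

For $z\in\CC$ let $y(t,z)$ be the solution of
\begin{equation}\label{osc}
\ddot y+a(t)\dot y+z^2y=0,\qquad y(0)=1,\quad\dot y(0)=0 .
\end{equation}
For real $z=\omega$ this is \eqref{DS} with $g(x)=\frac12\omega^2x^2$. The sign of the damping is reflected in the dependence of $y$ on $z$.

\begin{lemma}\label{ridge}
For every $t\ge0$ the function $y(t,\cdot)$ is entire and even, $y(t,0)=1$, and
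\[
|y(t,z)|\le y(t,i\im z)\le e^{t|\im z|}\qquad\mbox{for all }z\in\CC .
\]
Moreover, $y(t,iY)>0$ and $0\le\dot y(t,iY)\le Yy(t,iY)$ for $Y>0$.
\end{lemma}

\begin{proof}
Following \cite{Kac,Kap}, let $f_+,f_-$ solve
\[
\dot f_\pm=\pm izf_\pm+\frac a2(f_\mp-f_\pm),\qquad f_\pm(0)=\frac12 .
\]
The sum $f_++f_-$ has derivative $iz(f_+-f_-)$, and the difference $f_+-f_-$ has derivative $iz(f_++f_-)-a(f_+-f_-)$. Hence the sum solves \eqref{osc} and equals $y$. In integral form,
\[
f_\pm(t)=\frac12k_\pm(t,0)+\int_0^tk_\pm(t,s)\frac{a(s)}2f_\mp(s)\,ds,\qquad
k_\pm(t,s)=e^{\pm iz(t-s)-\frac12\int_s^ta}.
\]
The successive approximations for this Volterra system, started from $0$, converge locally uniformly in $(t,z)$, so $f_\pm$ are entire in $z$. Replacing $z$ by $i\im z$ replaces $k_\pm$ by $|k_\pm|$. Since $a\ge0$, induction over the approximations gives $|f_\pm(t,z)|\le f_\pm(t,i\im z)$, and the right-hand side is positive. This proves the first inequality.

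For $z=iY$ with $Y$ real we get $y>0$ and $|\dot y|=|Y||f_+-f_-|\le|Y|y$, whence $y\le e^{t|Y|}$. Also $\dot y(t)=Y^2\int_0^te^{-\int_s^ta}y(s)\,ds\ge0$. Evenness and $y(t,0)=1$ follow from uniqueness in \eqref{osc}.
\end{proof}

\section{Convergence of trajectories}

In this section we assume that
\begin{equation}\label{floor}
a\ge\alpha\ \mbox{ a.e., where }\alpha:[0,+\infty)\to(0,1]\mbox{ is of class }C^1\mbox{ and }-1\le\dot\alpha\le0 .
\end{equation}
Let $p$ be the solution of $\dot p=1-ap$, $p(0)=1$, and $P$ its primitive:
\[
p(t)=e^{-\int_0^ta}+\int_0^te^{-\int_s^ta}\,ds,\qquad P(t)=\int_0^tp(s)\,ds .
\]
As $a\ge\alpha(t)$ on $[0,t]$, we have $0<p(t)\le1/\alpha(t)$. The function $p$ is the velocity produced by a unit force, so it is natural to compare $\dot x$ with $-p\n g(x)$.

\begin{lemma}\label{lyap}
Assume \eqref{floor}, let $x$ be a trajectory of \eqref{DS} and let $\kappa=1/(3+L_g^2)$. Define $q$ and $r,R\ge0$ by
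\[
q=\frac{\dot x}{p}+\n g(x),\qquad
r^2=\frac{1-\kappa\alpha^4}{2}\|\dot x\|^2+\kappa\alpha^3p\|q\|^2,\qquad
R^2=\|\n g(x)\|^2+r^2 .
\]
Then $V=H(x,r)$ is locally absolutely continuous and, almost everywhere,
\begin{equation}\label{dV}
\dot V\le-\frac{\kappa}{4}\alpha^6\left(\frac{\|\dot x\|^2}{p}+pR^2\right)\le-\frac\kappa2\alpha^6\|\dot x\|R .
\end{equation}
\end{lemma}

\begin{proof}
The function $\n g(x(\cdot))$ is locally Lipschitz continuous, which gives the regularity of $V$, and its derivative $\zeta$ satisfies $\|\zeta\|\le L_g\|\dot x\|$ a.e. By \eqref{DS},
\[
\frac{d}{dt}(pq)=\frac d{dt}\big(\dot x+p\n g(x)\big)=-apq+p\zeta .
\]
Writing $p\|q\|^2=\|pq\|^2/p$ and using $2\langle q,\zeta\rangle\le a\|q\|^2+\|\zeta\|^2/a$ and $p/a\le\alpha^{-2}$, we get
\[
\frac d{dt}\big(p\|q\|^2\big)=-\|q\|^2-ap\|q\|^2+2p\langle q,\zeta\rangle\le-\|q\|^2+\frac{L_g^2}{\alpha^2}\|\dot x\|^2 .
\]
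Since $\alpha$ is nonincreasing, it follows that
\begin{equation}\label{e1}
\frac d{dt}\big(\kappa\alpha^3p\|q\|^2\big)\le-\kappa\alpha^3\|q\|^2+\kappa L_g^2\alpha\|\dot x\|^2 .
\end{equation}
On the other hand, by \eqref{DS} and \eqref{floor},
\begin{align}
\frac d{dt}\left(g(x)+\frac{1-\kappa\alpha^4}2\|\dot x\|^2\right)
&=\kappa\alpha^4\langle\n g(x),\dot x\rangle-\big((1-\kappa\alpha^4)a+2\kappa\alpha^3\dot\alpha\big)\|\dot x\|^2\notag\\
&\le\kappa\alpha^4\langle\n g(x),\dot x\rangle-(1-3\kappa)\alpha\|\dot x\|^2 .\label{e2}
\end{align}
The last terms of \eqref{e1} and \eqref{e2} cancel, by the choice of $\kappa$. Further,
\[
2\langle\n g(x),\dot x\rangle=p\|q\|^2-\frac{\|\dot x\|^2}p-p\|\n g(x)\|^2 .
\]
As $\alpha p\le1$ and $\alpha\le1$, adding \eqref{e1} and \eqref{e2} yields
\[
\dot V\le-\frac\kappa2\alpha^4S,\qquad\mbox{where }S=\frac{\|\dot x\|^2}p+p\|\n g(x)\|^2+\|q\|^2 .
\]
Finally $pr^2\le p^2S\le\alpha^{-2}S$, so $\|\dot x\|^2/p+pR^2\le2\alpha^{-2}S$. This is the first inequality in \eqref{dV}. The second is the inequality between the arithmetic and geometric means.
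\end{proof}

\begin{theorem}\label{conv}
Let $x$ be a bounded trajectory of \eqref{DS} and assume one of the following:
\begin{itemize}
\item[(H1)] $a\ge a_0$ for some constant $a_0>0$, and $g$ has the KL property;
\item[(H2)] $c/\ell(t)\le a(t)\le C\ell(t)$, where $\ell(t)=\log(e+t)$, and $g$ has the \L{}ojasiewicz property.
\end{itemize}
Then
\begin{itemize}
\item[(a)] $\dot x\in L^1([0,+\infty),\R^n)$, so that $\ol x=\lim_{t\to+\infty}x(t)$ exists;
\item[(b)] $\ol x\in\crit(g)$ under {\rm(H2)}, and also under {\rm(H1)} if $P(+\infty)=+\infty$.
\end{itemize}
\end{theorem}

\begin{proof}
Condition \eqref{floor} holds with $\alpha=\min(a_0,1)$ under (H1), and with $\alpha=\min(c,1)/\ell$ under (H2). The function $V=g(x)+r^2$ is nonincreasing and $g(x)$ is bounded. Hence $r$ is bounded and $V$ has a finite limit $V_\infty$. Put $E=V-V_\infty\ge0$.

{\bf Case I.} $E(\ol t)=0$ for some $\ol t$. Then $V$ is constant on $[\ol t,+\infty)$, where \eqref{dV} forces $\dot x=0$ and $R=0$. Both claims follow.

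{\bf Case II.} $E(t)>0$ for all $t$. The set $K$ of limit points of $(x(t),r(t))$ is nonempty and compact, $H=V_\infty$ on $K$, and $\dist((x(t),r(t)),K)\to0$. Moreover $\|\n H(x,r)\|\le2R$. By Lemmas \ref{HKL} and \ref{unif} there are $\varphi$ and $T$ such that $2\varphi'(E)R\ge1$ on $[T,+\infty)$. Multiplying \eqref{dV} by $\varphi'(E)$ and integrating, we obtain
\begin{equation}\label{length}
\int_t^{+\infty}\alpha^6(s)\|\dot x(s)\|\,ds\le\frac4\kappa\,\varphi(E(t)),\qquad t\ge T .
\end{equation}
Under (H1) this proves (a).

If $\varphi(s)=Cs^{1-\theta}$, then $R\ge cE^\theta$, and \eqref{dV} gives
\begin{equation}\label{dE}
\dot E\le-c\,\alpha^6p\,E^{2\theta}\qquad\mbox{a.e. on }[T,+\infty).
\end{equation}
Under (H2) we may take such a $\varphi$, with $\theta>\frac12$. Since $a\le C\ell(t)$ on $[0,t]$, we have $p(t)\ge\min\{1,1/(C\ell(t))\}$, and so $\alpha^6p\ge t^{-1/2}$ for large $t$. Integrating \eqref{dE} we get $E^{1-2\theta}(t)\ge c\sqrt t$ for large $t$. Thus $\varphi(E(t))=\OO(t^{-\nu})$ for some $\nu>0$, and \eqref{length} yields
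\[
\int_{2^j}^{2^{j+1}}\|\dot x(s)\|\,ds=\OO(j^62^{-\nu j}).
\]
Summation over $j$ proves (a).

By (a), $r^2=V-g(x)$ has a limit, and hence so has $R$. By \eqref{dV}, $\alpha^6pR^2$ is integrable, whereas $\alpha^6p$ is not integrable under the assumptions of (b). Therefore
\begin{equation}\label{R0}
\lim_{t\to+\infty}R(t)=0,
\end{equation}
and in particular $\n g(\ol x)=0$.
\end{proof}

\begin{remark}
The condition $P(+\infty)=+\infty$ is the one found by Smith \cite{S} for the linear oscillator, and it cannot be weakened. Indeed, suppose that $\int_T^{+\infty}p<1$ for some $T$. Take $g(x)=x^2/2$ and the trajectory with $x(T)=1$, $\dot x(T)=0$. For $t\ge T$ the energy gives $|x|\le1$, hence $|\dot x|\le p$, and the limit of $x$ is not $0$.
\end{remark}

\section{Convergence rates}

For a damping bounded away from zero, the usual rates in terms of the \L{}ojasiewicz exponent hold with $P(t)$ in the role of time.

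\begin{theorem}\label{Prates}
Assume {\rm(H1)} and $P(+\infty)=+\infty$. Let $x$ be a bounded trajectory with limit $\ol x$, and let $g$ have the \L{}ojasiewicz property at $\ol x$ with exponent $\theta$. Then, as $t\to+\infty$,
\begin{itemize}
\item[(a)] $\|x(t)-\ol x\|=\OO(e^{-cP(t)})$ for some $c>0$, if $\theta=\frac12$;
\item[(b)] $\|x(t)-\ol x\|=\OO\big(P(t)^{-\frac{1-\theta}{2\theta-1}}\big)$, if $\theta\in(\frac12,1)$.
\end{itemize}
\end{theorem}

\begin{proof}
Only Case II of the previous proof needs attention. By \eqref{R0} we have $K=\{(\ol x,0)\}$, so \eqref{length} and \eqref{dE} hold with this $\theta$ and with $\alpha$ constant. The first gives $\|x(t)-\ol x\|\le CE^{1-\theta}(t)$. The second gives $E=\OO(e^{-cP})$ if $\theta=\frac12$, and $E=\OO(P^{-1/(2\theta-1)})$ otherwise.
\end{proof}

For the damping \eqref{resc}, $P(s)$ is of order $s$, that is, of order $t^2$. This accounts for the rates in \cite[Theorem 5.1 (b), (c)]{L}.

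We turn to the value of the exponent at a $(\mu,L)$-minimizer. For $\omega>0$, the equation $\ddot y+a\dot y+\omega^2y=0$ reads, in the variable $\xi=(\omega y,\dot y)$,
\[
\dot\xi=(\omega J-a(t)\Pi)\xi,\qquad
J=\begin{pmatrix}0&1\\-1&0\end{pmatrix},\quad \Pi=\begin{pmatrix}0&0\\0&1\end{pmatrix}.
\]
Its evolution matrix $\Phi_\omega(t,s)$, $t\ge s$, satisfies
\begin{equation}\label{Phi}
\|\Phi_\omega(t,s)\|\le1,\qquad\det\Phi_\omega(t,s)=e^{-\int_s^ta}.
\end{equation}
An instantaneous pulse of mass $2\beta$ in the middle of an interval of length $h$ corresponds to the matrix $M_{\omega,\beta}=e^{\omega hJ/2}\diag(1,e^{-2\beta})\,e^{\omega hJ/2}$, for which
\begin{equation}\label{trace}
\det M_{\omega,\beta}=e^{-2\beta},\qquad\tr M_{\omega,\beta}=2e^{-\beta}\cosh\beta\,\cos(\omega h).
\end{equation}

\begin{lemma}\label{pulse}
Let $W$ be the interval of length $w<h$ centered at the midpoint of $[s,s+h]$. If $a$ has integral $2\beta$ over $W$ and integral $m$ over $[s,s+h]\setminus W$, then
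\[
\|\Phi_\omega(s+h,s)-M_{\omega,\beta}\|\le2\omega w+m .
\]
\end{lemma}

\begin{proof}
Consider the system whose matrix is $-a(t)\Pi$ on $W$ and $\omega J$ elsewhere. Its evolution matrices are contractions too. By Duhamel's formula, the two evolutions over $[s,s+h]$ differ by at most the integral of the norm of the difference of the matrices, which is $\omega w+m$. The evolution of the new system is $e^{\omega(h-w)J/2}\diag(1,e^{-2\beta})\,e^{\omega(h-w)J/2}$, and this is within $\omega w$ of $M_{\omega,\beta}$.
\end{proof}

\begin{lemma}\label{lin}
Let $\rho_0>0$. Suppose that for each $\omega\in I$ the matrices $\Phi_\omega((k+1)h,kh)$ converge, as $k\to+\infty$, to a matrix of spectral radius at most $e^{-\rho_0h}$. Let $\ol x$ be a $(\mu,L)$-minimizer of $g$. Then all trajectories starting sufficiently near $(\ol x,0)$ converge to $\ol x$, and every trajectory converging to $\ol x$ satisfies
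\[
\|x(t)-\ol x\|+\|\dot x(t)\|=\OO(e^{-\rho t})\qquad\mbox{for all }\rho<\rho_0 .
\]
In particular $\rho(a)\ge\rho_0$.
\end{lemma}

\begin{proof}
Let $Q=\n^2g(\ol x)$ and $X=(Q^{1/2}(x-\ol x),\dot x)$. In an orthonormal eigenbasis of $Q$, the evolution operator $\Phi$ of the linearized system has diagonal blocks $\Phi_\omega$ with $\omega\in I$. So $\Phi$ is a contraction, and $\Phi((k+1)h,kh)$ converges to a matrix $M$ of spectral radius at most $e^{-\rho_0h}$. Fix $\rho\in(0,\rho_0)$ and a norm $|\cdot|$ on $\R^{2n}$ for which $|M|<e^{-\rho h}$.

Given $\varepsilon>0$, there is a ball $U$ centered at $\ol x$ on which
\[
\|\n g(x)-Q(x-\ol x)\|\le\varepsilon\|Q^{1/2}(x-\ol x)\|.
\]
If $x(t)\in U$ on $[kh,(k+1)h]$, then Duhamel's formula and Gronwall's lemma give $\|X(t)\|\le e^{\varepsilon h}\|X(kh)\|$ on this interval, and
\[
\|X((k+1)h)-\Phi((k+1)h,kh)X(kh)\|\le\varepsilon he^{\varepsilon h}\|X(kh)\| .
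\]
For $\varepsilon$ small and $k$ large it follows that $|X((k+1)h)|\le e^{-\rho h}|X(kh)|$. Hence $\|X(t)\|=\OO(e^{-\rho t})$ for each trajectory that eventually stays in $U$. This includes the trajectories converging to $\ol x$. It also includes those starting near $(\ol x,0)$, because $\ol x$ is a strict local minimizer and the energy is nonincreasing.
\end{proof}

\begin{theorem}\label{attain}
Let $a=a^*+\delta$, where $a^*$ is given by \eqref{astar} and $\delta\ge0$ is a bounded measurable function tending to $0$, for instance $\delta=0$. Then
\begin{itemize}
\item[(a)] if $g$ has the \L{}ojasiewicz property, every bounded trajectory has finite length and converges to a critical point of $g$;
\item[(b)] $\rho(a)\ge\rho^*$, and every trajectory converging to a $(\mu,L)$-minimizer $\ol x$ satisfies $\|x(t)-\ol x\|=\OO(e^{-\rho t})$ for all $\rho<\rho^*$.
\end{itemize}
\end{theorem}

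\begin{proof}
Since $2\rho^*/\ell\le a^*\le2\rho^*\ell$, (a) follows from Theorem \ref{conv} under (H2).

For a constant $l>0$ one has $\int_0^\pi l\,(l^2\cos^2\phi+\sin^2\phi)^{-1}d\phi=\pi$. As $\ell(t)/\ell(kh)\to1$ uniformly for $t\in[kh,(k+1)h]$, we get
\[
\lim_{k\to+\infty}\int_{kh}^{(k+1)h}a(t)\,dt=2\rho^*h=2b .
\]
Fix $w\in(0,h)$. Outside the central subinterval of length $w$ we have $|\cos(\Omega t)|\ge\sin(\Omega w/2)$, so there $a$ tends to $0$ uniformly as $k\to+\infty$. Applying Lemma \ref{pulse}, and then letting $w\to0$, we find that $\Phi_\omega((k+1)h,kh)\to M_{\omega,b}$.

For $\omega\in I$, \eqref{bands} and \eqref{trace} give $(\tr M_{\omega,b})^2\le4\det M_{\omega,b}$. So both eigenvalues of $M_{\omega,b}$ have modulus $e^{-b}=e^{-\rho^*h}$, and (b) follows from Lemma \ref{lin}.
\end{proof}

\section{Optimality of the convergence rates}

Let $\mathcal S$ be the class of subharmonic functions $u$ on $\CC$ such that
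\begin{equation}\label{class}
u(0)=0,\qquad u(-z)=u(z),\qquad u(z)\le u(i\im z)\le|\im z|\quad\mbox{for all }z\in\CC .
\end{equation}
By Lemma \ref{ridge}, $\frac1t\log|y(t,\cdot)|\in\mathcal S$ for every damping and every $t>0$. The next lemma is the key step. We write
\[
d=\frac1h\log\cosh b\in(0,\rho^*).
\]

\begin{lemma}\label{key}
There is $Y_0>0$, depending only on $\mu$ and $L$, with the following property. Let $u\in\mathcal S$ and $\rho\ge0$ satisfy $u\le-\rho$ on $I$. If $Y\ge Y_0$ and $\tau>0$ are such that
\begin{equation}\label{top}
u(iY)+\rho\le\tau\left(Y+\frac d2\right),
\end{equation}
then $\rho\le\tau\rho^*$. In particular, one always has $\rho\le\rho^*$.
\end{lemma}

\begin{proof}
Let $\mathcal G(\zeta)=\log|\zeta+\sqrt{\zeta^2-1}|\ge0$ be the Green function of $\CC\setminus[-1,1]$ with pole at infinity. It is even and continuous on $\CC$, vanishes on $[-1,1]$, is harmonic elsewhere, and equals $\log|2\zeta|+o(1)$ at infinity. Put
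\[
G(z)=\frac1h\,\mathcal G\big(\cosh b\,\cos(hz)\big).
\]
Then $G$ is continuous, $G(z+\Omega)=G(z)$ and $G(0)=b/h=\rho^*$. By \eqref{bands}, $G$ vanishes on $I+\Omega\mathbb Z$ and is harmonic elsewhere. Moreover $G(z)=|\im z|+d+o(1)$ uniformly as $|\im z|\to+\infty$. We choose $Y_0$ such that $G(z)\ge|\im z|+d/2$ for $|\im z|\ge Y_0$.

Consider the upper semicontinuous function $F=u+\rho-\tau G$ on the rectangle
\[
\mathcal Q=\{z\in\CC:\ |\operatorname{Re}z|\le\Omega,\ |\im z|\le Y\}.
\]
It is subharmonic on the connected open set $\mathcal D=\operatorname{int}\mathcal Q\setminus(I\cup-I)$. We have $F\le0$ on $I\cup-I$, because $u$ is even. We also have $F\le0$ on the horizontal sides of $\mathcal Q$, by \eqref{class} and \eqref{top}.

Suppose that $m=\max_{\mathcal Q}F>0$. Then $m$ is attained in $\mathcal D$ or at a point $\pm\Omega+i\eta$ with $|\eta|<Y$. But
\[
u(\pm\Omega+i\eta)\le u(i\eta),\qquad G(\pm\Omega+i\eta)=G(i\eta),
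\]
and $i\eta\in\mathcal D$. So in both cases $m$ is attained in $\mathcal D$, and $F\equiv m$ on $\mathcal D$ by the maximum principle. Upper semicontinuity then gives $F\ge m$ on $I$, a contradiction. Consequently $F(0)=\rho-\tau\rho^*\le0$.

For the last assertion, note that \eqref{top} holds with $\tau=(Y+\rho)/(Y+d/2)$, and let $Y\to+\infty$.
\end{proof}

Since the decay in Definition \ref{rate} need not be uniform in the frequency, we also need to pass to limits in $\mathcal S$.

\begin{lemma}\label{limit}
Let $u_k\in\mathcal S$ and $\rho\ge0$, and assume that $w=\limsup_ku_k\le-\rho$ almost everywhere on $I$. Then $w^*\in\mathcal S$ and $w^*\le-\rho$ everywhere on $I$. In particular $\rho\le\rho^*$.
\end{lemma}

\begin{proof}
By Lemma \ref{pot}(i), $u=w^*$ is subharmonic and $u\le-\rho$ a.e. on $I$. Clearly $u$ is even, $u(z)\le|\im z|$ and $u(0)=0$. The function $z\mapsto u(i\im z)$ is an upper semicontinuous majorant of $w$, hence of $u$. Thus $u\in\mathcal S$.

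Apply Lemma \ref{pot}(ii) to $u(z)-|\im z|$ in the upper and in the lower half-plane. For $z\notin\R$ we get
\[
u(z)\le|\im z|-\frac{\rho}{\pi}\int_I\frac{|\im z|}{|z-\omega|^2}\,d\omega .
\]
The right-hand side tends to $-\rho$ as $z$ tends to an interior point of $I$. The submean inequality on small circles gives $u\le-\rho$ at these points, and Lemma \ref{pot}(iii) gives it at the endpoints. The last claim follows from Lemma \ref{key}.
\end{proof}

We can now prove our main theorem.

\begin{theorem}\label{main}
Let $0<\mu<L$ and let $\rho^*$ be the number defined in \eqref{rho}.
\begin{itemize}
\item[(a)] For every damping and every $t>0$ one has $\max_{\omega\in I}|y(t,\omega)|\ge e^{-\rho^*t}$.
\item[(b)] Every damping satisfies $\rho(a)\le\rho^*$, and $\rho(a^*)=\rho^*$.
\item[(c)] There are $c_1,c_2,A_0>0$, depending only on $\mu$ and $L$, such that
\[
\rho^*-\frac{c_1}A\le\sup_{a\le A}\rho(a)\le\rho^*-\frac{c_2}A\qquad\mbox{for all }A\ge A_0 .
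\]
In particular, every damping with $\rho(a)=\rho^*$ is unbounded.
\end{itemize}
\end{theorem}

\begin{proof}
(a) Apply Lemma \ref{key} to $u=\frac1t\log|y(t,\cdot)|$ and $\rho=-\max_Iu$.

(b) We may assume $\rho(a)>0$. Let $0<\rho<\rho(a)$ and $\omega\in I$. By Definition \ref{rate} for $g(x)=\frac12\omega^2x^2$ and by linearity, all solutions of $\ddot x+a\dot x+\omega^2x=0$ are $\OO(e^{-\rho t})$. Hence Lemma \ref{limit} applies to
\[
u_k=\frac1k\log|y(k,\cdot)|,\qquad k\ge1,
\]
and gives $\rho\le\rho^*$. The equality for $a^*$ now follows from Theorem \ref{attain}.

(c) We begin with the upper bound. Let $a\le A$. We may again assume $\rho(a)>0$, take $\rho$ and $u_k$ as in (b), and put $u=(\limsup_ku_k)^*$. Our aim is to improve the estimate $u(iY)\le Y$ for $Y$ of order $A$.

Fix $\omega\in I$ and a solution $x$ of $\ddot x+a\dot x+\omega^2x=0$. By the mean value theorem there is $s\in[t-1,t]$ with $\dot x(s)=x(t)-x(t-1)$. Since $a\ge0$, we have $|\dot x(t)|\le|\dot x(s)|+\omega^2\int_s^t|x|=\OO(e^{-\rho t})$. So $\|\Phi_\omega(t,0)\|=\OO(e^{-\rho t})$, and the determinant in \eqref{Phi} shows that
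\begin{equation}\label{mean}
\liminf_{t\to+\infty}\frac1t\int_0^ta(s)\,ds\ge2\rho .
\end{equation}

Let $Y>A$ and $\sigma(t)=\dot y(t,iY)/y(t,iY)$. By Lemma \ref{ridge} we have $0\le\sigma\le Y$, and by \eqref{osc}
\begin{equation}\label{ric}
\dot\sigma=Y^2-\sigma^2-a\sigma,\qquad\sigma(0)=0 .
\end{equation}
Thus $\dot\sigma\ge Y^2-\sigma^2-A\sigma$, and comparison with the autonomous equation gives
\begin{equation}\label{sig}
\liminf_{t\to+\infty}\sigma(t)\ge\sqrt{Y^2+\frac{A^2}4}-\frac A2\ge Y-\frac A2 .
\end{equation}
Dividing \eqref{ric} by $Y+\sigma$ and integrating, we obtain
\[
Yt-\log y(t,iY)=\log\left(1+\frac{\sigma(t)}Y\right)+\int_0^t\frac{a\sigma}{Y+\sigma}\,ds\ge\frac1{2Y}\int_0^ta\sigma\,ds .
\]
Together with \eqref{mean}, \eqref{sig} and $\rho\le\rho^*$, this yields
\[
\limsup_{k\to+\infty}u_k(iY)\le Y-\rho+\frac{\rho^*A}{2Y}\qquad\mbox{for all }Y>A .
\]
By \eqref{class} the same bound holds on the whole line $\im z=Y$. It is continuous in $Y$, so it passes to $u$.

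Now take $Y=Y_0+2\rho^*A/d$, which exceeds $A$ because $d<\rho^*$. Then $u(iY)+\rho\le Y+d/4$. Lemmas \ref{limit} and \ref{key} give
\[
\rho\le\rho^*\,\frac{Y+d/4}{Y+d/2}=\rho^*-\frac{\rho^*d}{4Y+2d}.
\]
Since $Y$ is an affine function of $A$, letting $\rho\to\rho(a)$ proves the upper bound.

For the lower bound put
\[
N=\frac{2\sqrt L\,e^b\cosh b}{\sinh(b/2)},\qquad w=\frac{2b}A,\qquad\beta=b-Nw,
\]
with $A$ so large that $w<h$ and $\beta\ge b/2$. Let $a$ be the $h$-periodic damping which equals $2\beta/w\le A$ on the central subinterval of $[0,h]$ of length $w$, and $0$ on the rest of $[0,h]$. Then $\det\Phi_\omega(h,0)=e^{-2\beta}$. For $\omega\in I$, Lemma \ref{pulse}, \eqref{trace} and \eqref{bands} give
\[
|\tr\Phi_\omega(h,0)|\le2e^{-\beta}\frac{\cosh\beta}{\cosh b}+4\sqrt L\,w\le2e^{-\beta},
\]
where we used $\cosh b-\cosh\beta\ge Nw\sinh(b/2)$. So both eigenvalues of $\Phi_\omega(h,0)$ have modulus $e^{-\beta}$. By Lemma \ref{lin}, $\rho(a)\ge\beta/h=\rho^*-2N\rho^*/A$.
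\end{proof}

\begin{remark}
At the times $t=kh$ the estimate in (a) is sharp up to a factor $2$. Let the oscillator move freely, except that at each time $kh$, $k\ge1$, its velocity is multiplied by $m_k=\cosh((k-1)b)/\cosh((k+1)b)$. The positions $y_k$ at these times obey the recurrence of the Chebyshev iteration,
\[
y_{k+1}=(1+m_k)\cos(\omega h)\,y_k-m_ky_{k-1},\qquad y_0=1,\quad y_1=\cos(\omega h).
\]
Hence $y_k=T_k(\cosh b\cos(\omega h))/\cosh(kb)$, where $T_k$ is the Chebyshev polynomial, and $\max_I|y_k|<2e^{-\rho^*kh}$. As in Lemma \ref{pulse}, finitely many such pulses can be approximated by a damping, uniformly in $\omega\in I$.
\end{remark}

In Definition \ref{rate} the damping is chosen before the objective function. We show next that in high dimension the order does not matter. For $n\ge2$ let $\sqrt\mu=\omega_1<\dots<\omega_n=\sqrt L$ be equally spaced, and let $g_n(x)=\frac12\sum_{j=1}^n\omega_j^2x_j^2$.

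\begin{theorem}\label{feedback}
For every $\rho>\rho^*$ there is $C>0$ such that, for every $n\ge2$ and every damping, the trajectory of \eqref{DS} with $g=g_n$, $x_0=(1,\dots,1)$ and $v_0=0$ satisfies
\[
\max_{1\le j\le n}|x_j(t)|\ge e^{-\rho t}\qquad\mbox{whenever }C\le t\le n/C .
\]
\end{theorem}

\begin{proof}
Note that $x_j(t)=y(t,\omega_j)$. If the claim fails, there are dampings $a_k$, dimensions $n_k$ and times $t_k$ with $2^k\le t_k\le2^{-k}n_k$ for which the corresponding functions $y_k=y(t_k,\cdot)$ satisfy $|y_k|<e^{-\rho t_k}$ at all $n_k$ nodes.

The entire function $F_k=y_k^2-e^{-2\rho t_k}$ satisfies $|F_k(z)|\le2e^{2t_k|z|}$, and $F_k(0)\ge\frac12$ for large $k$. By Jensen's formula it has $\OO(t_k)$ zeros in the disc $|z|\le\sqrt L$. It is real on $I$ and negative at the nodes. So every open interval between consecutive nodes on which $F_k$ is not everywhere negative contains a zero. Therefore the set $\{\omega\in I:F_k(\omega)\ge0\}$ has measure $\OO(t_k/n_k)=\OO(2^{-k})$. By the Borel-Cantelli lemma,
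\[
\limsup_{k\to+\infty}\frac1{t_k}\log|y_k(\omega)|\le-\rho\qquad\mbox{for almost every }\omega\in I .
\]
Lemma \ref{limit} gives $\rho\le\rho^*$, a contradiction.
\end{proof}

\begin{remark}
Theorem \ref{feedback} applies to every feedback law that produces a nonnegative, locally integrable scalar damping along the trajectory. The range of times has the right order: by \cite[Theorem 2.4]{GGH}, a damping adapted to $g_n$ achieves any prescribed decay for $t\ge\frac\pi2\sum_j\omega_j^{-1}$.
\end{remark}

Finally we return to the system \eqref{Ls}, in which $\gamma$ is now allowed to be a nonnegative, locally integrable function of $t$. Let $\mathcal F$ be the class of $\mu$-strongly convex $C^2$ functions with $L$-Lipschitz continuous gradient, and denote by $x^*$ the minimizer of $g\in\mathcal F$. Call $B>0$ \emph{admissible} for $\gamma$ if
\[
\|x(t)-x^*\|=\OO(e^{-Bt^2})\quad\mbox{as }t\to+\infty
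\]
for every $g\in\mathcal F$ and every trajectory of \eqref{Ls}.

\begin{theorem}\label{strconv}
Let $B^*=\rho^*/(2\sqrt\lambda)$. Then
\begin{itemize}
\item[(a)] every $B\in(0,B^*)$ is admissible for $\gamma(t)=\sqrt\lambda\,a^*\big((t^2-t_0^2)/(2\sqrt\lambda)\big)$;
\item[(b)] no $B>B^*$ is admissible for any $\gamma$;
\item[(c)] if $\gamma$ is bounded, there is $B_\gamma<B^*$ such that no $B>B_\gamma$ is admissible. If $\gamma$ is constant, one can take $B_\gamma=\sqrt\mu/(2\sqrt\lambda)$.
\end{itemize}
\end{theorem}

\begin{proof}
Formula \eqref{resc} remains valid for variable $\gamma$, and in the time $s$ the required estimate reads $\OO(e^{-\rho s})$ with $\rho=2\sqrt\lambda B$.

In (a) the damping \eqref{resc} has the form required in Theorem \ref{attain}. Every $g\in\mathcal F$ is coercive and has the \L{}ojasiewicz property, and its only critical point is a $(\mu,L)$-minimizer. So (a) follows from Theorems \ref{exist} and \ref{attain}.

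The upper bounds in Theorem \ref{main} were derived from the functions $\frac12\omega^2x^2$, $\omega\in I$, alone, and these belong to $\mathcal F$. This gives (b) and the first part of (c).

Let $\gamma$ be constant. If $\gamma/\sqrt\lambda\le2\sqrt\mu$, then \eqref{mean} gives $\rho\le\sqrt\mu$. Otherwise $a\ge2\sqrt\mu$, and by \cite[Proposition 2.7 (3)]{GGH} the equation $\ddot x+a\dot x+\mu x=0$ has a solution with $|x(s)|\ge se^{-\sqrt\mu s}$ for large $s$. Again $\rho\le\sqrt\mu$. It remains to note that $\rho^*=\frac1h\int_0^{h\sqrt\mu}\frac{d\phi}{\cos\phi}>\sqrt\mu$.
\end{proof}

\end{document}
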